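# Polynomial Identities of Discretized Signatures

Claude

*Autonomous unpublished manuscript*

**Abstract**

The discretized signatures behind the sequence kernels of Király and Oberhauser violate the shuffle identities. We ask which polynomial identities they satisfy instead. For the discretization of order one in dimensions two and three we give the complete answer: the cyclic average of the logarithm is a symmetric tensor, and every identity follows from this. In every dimension we prove a trichotomy for one-step discretizations. The proportion of algebraically independent coordinates at level $m$ is $1/m$ for the exact signature, $(1-1/m)/2$ for every other time-reversible scheme, and $1-1/m$ for all remaining schemes. The error is exponentially small in $m$, uniformly in the dimension. The last case includes the discretized signatures of all orders and the Itô signature.

**Keywords:** Discretized signature, signature kernels, shuffle identity, Chen–Chow theorem, necklaces

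## 1. Introduction

The signature of a path in $\mathbb R^D$ has $D^m$ coordinates at level $m$. Two classical facts describe how these depend on each other:

(A) They satisfy the *shuffle identities*, and these generate all of their polynomial identities.

(B) Only about $D^m/m$ of them are *independent*. The log-signature therefore compresses level $m$ by a factor of about $m$ without loss.

Király and Oberhauser (2019) build their kernels from a different feature map. It sends a sequence with increments $v_1,\dots,v_\ell$ to
$$\mathrm S^+=(1+v_1)\cdots(1+v_\ell),\qquad\text{or, at order }d,\text{ to}\qquad \mathrm S^+_{(d)}=\prod_{i=1}^{\ell}\Big(1+v_i+\dots+\frac{v_i^d}{d!}\Big).$$
They observe in their Remark 4.5 that $\mathrm S^+$ is not group-like, so (A) fails. We ask what takes its place, and obtain the following answers.

(a) The shuffle identities are replaced by *necklace identities*. For $\mathrm S^+$ these generate all identities if and only if $D\le3$ (Theorem 1).

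(b) For every $D\geq2$ and every order $d$, only about $D^m/m$ coordinates at level $m$ are *dependent* (Theorem 2). Discretization thus exchanges the two proportions in (B), however high its order.

### 1.1. From features to Lie algebras

We treat all products $R(v_1)\cdots R(v_\ell)$, where $R(z)=1+z+\cdots$ is a power series. Their Zariski closure is a group. Its Lie algebra is generated by the tensor powers $v^k$ for which $z^k$ occurs in $\log R$. If $R=\exp$, this is the free Lie algebra. Our main algebraic result, Theorem 3, says that adding the powers $v^k$ for a single even $k$ produces nearly every commutator in the tensor algebra. A single odd $k\ge3$ produces nearly every skew commutator.

### 1.2. Turning brackets into products

The proof of Theorem 3 has three steps.

1. **Separate $ab$ from $ba$.** For matrix units, $[E_{12},E_{23}]=E_{12}E_{23}$. The tensor algebra has no matrix units, but polynomials in left and right multiplication by a fixed vector can annihilate one half of a commutator.

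2. **Absorb a factor.** This leads to a fixed noncommutative polynomial which, multiplied onto a product of Lie algebra elements, reduces the number of factors needed.

3. **Count.** Most tensors of level $m$ contain linearly many copies of this polynomial. By the Poincaré–Birkhoff–Witt theorem, most need far fewer Lie factors than that.

### 1.3. Prior art and literature review

The earlier work closest to ours falls into three groups.

**(i) Identities of signatures.** Fact (A) goes back to Chen (1957) and Ree (1958), together with Chow's theorem; see Friz and Victoir (2010, Theorem 7.28). Fact (B) is Witt's formula; see Reutenauer (1993). Améndola et al. (2019) developed the algebraic geometry of signature tensors. Cyclic sums of coordinates appear as conjugation invariants in Diehl et al. (2024).

**(ii) Iterated sums and Itô integrals.** Diehl et al. (2020) enlarge $\mathrm S^+$ by adding a letter for every monomial in the increments. The resulting iterated-sums signature satisfies quasi-shuffle identities, and they show that Chow's theorem fails for it. Bellingeri and Penaguiao (2023) compute the dimension of the variety defined by those identities, and show that in weight two it is the closure of the image. Gaines (1994) treats the corresponding algebra for Brownian integrals with a time coordinate. The identities of $\mathrm S^+$ itself are what remains after all the additional coordinates have been eliminated. We know of no earlier work on this elimination.

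**(iii) Lie structure of associative algebras.** Theorem 1 is a short deduction from a theorem of Feigin and Shoikhet (2007). The use of idempotents to turn brackets into products is classical; see Herstein (1969) and Alahmadi et al. (2015). Step 1 above adapts that idea to an algebra without nontrivial idempotents.

### 1.4. Outline

Section 2 introduces schemes, their groups and the necklace identities. Section 3 finds all identities of $\mathrm S^+$ in dimensions two and three. Section 4 proves the trichotomy. Appendix A constructs the absorbing polynomial.

### 1.5. Notation

| Symbol | Meaning |
|---|---|
| $V$ | $\mathbb R^D$ with $D\ge2$ and basis $e_1,\dots,e_D$ |
| $A$ | the tensor algebra $\bigoplus_{m\ge0}V^{\otimes m}$, with product $ab$ and bracket $[a,b]=ab-ba$ |
| $\mathrm{Sym}^m$ | the symmetric tensors in $V^{\otimes m}$, which are spanned by the powers $v^m$ |
| $a^*$ | the linear involution with $(v_1\cdots v_m)^*=(-1)^m v_m\cdots v_1$ |
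| $U_m$ | the level-$m$ part of a graded subspace $U\subset A$ |
| $U^n$ | the span of products of exactly $n$ elements of $U$ |
| $U^{(n)}$ | the span of products of at most $n$ elements of $U$, including the empty product |

## 2. The group of a discretized signature

In this section we reduce the question to linear algebra and exhibit a first family of identities.

### 2.1. Schemes

**Definition 2.1** *A scheme is a real formal power series $R(z)=1+z+O(z^2)$. Write $\log R(z)=\sum_{k\ge1}c_kz^k$. The $R$-signature of a sequence with increments $v_1,\dots,v_\ell$ is*
$$\mathrm S^R=R(v_1)\cdots R(v_\ell).$$
*Let $\mathfrak g^R\subset A$ be the graded Lie algebra generated by $\{v^k: v\in V,\ c_k\ne0\}$. We call $R$ reversible if $R(z)R(-z)=1$, that is, if $c_k=0$ for all even $k$.*

**Example 2.2** The scheme $\exp$ gives the signature of the piecewise linear interpolation. Its Taylor polynomials give the maps $\mathrm S^+_{(d)}$. No polynomial scheme is reversible. The midpoint scheme $(1+z/2)/(1-z/2)$ is reversible.

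An *identity* of $\mathrm S^R$ is a polynomial in its coordinates that vanishes on all sequences of all lengths.

**Proposition 2.3** *Truncate all tensors above level $M$. The Zariski closure of the set of $R$-signatures is $\exp\mathfrak g^R$. For large $\ell$, the $R$-signatures of sequences with $\ell$ increments contain a nonempty open subset of $\exp\mathfrak g^R$.*

**Proof** Let $G$ be the complex Zariski closure. It is a closed submonoid of the unipotent group of truncated series with constant term one, and hence a closed subgroup. Thus $G=\exp\mathfrak k$ for a Lie algebra $\mathfrak k$. Since $\mathfrak k$ contains $\sum_kc_k\lambda^kv^k$ for every real $\lambda$, it contains $\mathfrak g^R$. Conversely, $\exp(\mathfrak g^R\otimes\mathbb C)$ is a closed subgroup containing every $R(v)$.

The closures of the images of the sequences with $\ell$ increments form an increasing chain of irreducible varieties, so they equal $G$ for large $\ell$. The polynomial map $(v_1,\dots,v_\ell)\mapsto\log\mathrm S^R\in\mathfrak g^R$ is then dominant. Its differential is therefore onto at some real point. ∎

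The truncated logarithm is a polynomial change of coordinates. Hence the ideal of identities is generated by the linear equations of $\mathfrak g^R$, applied to $\log\mathrm S^R$. In particular, **$\dim\mathfrak g^R_m$ is the number of algebraically independent coordinates that level $m$ adds to the lower levels.**

### 2.2. Necklace identities

Let $\mathrm{cyc}$ and $\mathrm{sym}$ be the operators on $V^{\otimes m}$ that average over the cyclic permutations and over all permutations of the factors. For $m\ge1$ put
$$C_m:=[A,A]_m=[V,V^{\otimes(m-1)}]=\ker\mathrm{cyc}.$$
These spaces agree because $\mathrm{cyc}$ kills commutators, while $[v,a]=(1-\tau)(va)$ for the cyclic shift $\tau$. The quotient $V^{\otimes m}/C_m$ has a basis of necklaces, that is, words up to rotation. Their number is
$$\nu_m=\frac1m\sum_{j=1}^mD^{\gcd(j,m)}=\frac{D^m}{m}+O(D^{m/2}).$$

**Proposition 2.4** *For every scheme, $\mathfrak g^R_m\subset\mathrm{Sym}^m\oplus C_m$. Equivalently, at every level,*
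$$\mathrm{cyc}(\log\mathrm S^R)=\mathrm{sym}(\log\mathrm S^R).\tag{1}$$

**Proof** The Lie algebra $\mathfrak g^R$ is spanned by its generators, which are symmetric, and by commutators. The kernel of $\mathrm{cyc}-\mathrm{sym}$ is $\mathrm{Sym}^m\oplus C_m$. ∎

We call (1) the *necklace identities*.

**Example 2.5** For $D=2$ the first of them occurs at level four. With $L=\log\mathrm S^R$ it reads
$$L_{1122}+L_{1221}+L_{2211}+L_{2112}=2(L_{1212}+L_{2121}).$$

## 3. All identities in dimensions two and three

Write $\mathfrak g^+$ for the Lie algebra of the scheme $1+z$. It is generated by all powers $v^k$ with $k\ge1$.

**Theorem 1** *The necklace identities generate all identities of $\mathrm S^+$ if and only if $D\le3$. In that case*
$$\mathfrak g_m^+=\mathrm{Sym}^m\oplus C_m,\qquad \dim\mathfrak g^+_m=D^m-\nu_m+\binom{m+D-1}{m}.$$

**Proof** We may complexify. For a Lie algebra $\mathfrak k$, write $\mathfrak k^{[1]}=\mathfrak k$ and $\mathfrak k^{[j+1]}=[\mathfrak k,\mathfrak k^{[j]}]$.

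Give the even polynomial differential forms on the dual space of $V$ the associative product $\alpha\wedge\beta+d\alpha\wedge d\beta$. Let $\varphi$ be the algebra homomorphism from $A$ to these forms that sends $v$ to the linear function $v$. Feigin and Shoikhet (2007, Theorem 2.2) prove that $\varphi$ induces an isomorphism from $A^{[2]}/A^{[3]}$ onto the closed forms of positive even degree.

For $D\le3$ these are the closed two-forms, each of which can be written as $\sum_ide_i\wedge df_i$. We have $\varphi([u,v^k])=2\,du\wedge d(v^k)$, and powers of linear functions span the polynomials. With $\mathfrak g=\mathfrak g^+$, this proves the case $j=2$ of
$$A^{[j]}=\mathfrak g^{[j]}+A^{[j+1]}.$$
Suppose this holds for some $j\ge2$. Modulo $A^{[j+2]}$, the Jacobi identity gives
$$A^{[j+1]}\equiv[A,[\mathfrak g,\mathfrak g^{[j-1]}]]\subset[A^{[2]},\mathfrak g^{[j-1]}]+[\mathfrak g,A^{[j]}]\equiv\mathfrak g^{[j+1]}.$$
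So it holds for all $j\ge2$. Since $A^{[j]}$ vanishes below level $j$, we obtain $[A,A]\subset\mathfrak g$. Proposition 2.4 now gives the stated equality.

Let $D\ge4$. The homomorphism from $A$ to the exterior algebra kills $v^k$ for $k\ge2$, so it maps $\mathfrak g$ into $V\oplus\bigwedge^2V$. It maps $[e_1,e_2e_3e_4]$ to $2e_1\wedge e_2\wedge e_3\wedge e_4$. Hence $C_4\not\subset\mathfrak g$. ∎

For $D=2$ the numbers of independent coordinates are as follows.

| level $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| all coordinates | 2 | 4 | 8 | 16 | 32 | 64 | 128 | 256 |
| signature | 2 | 1 | 2 | 3 | 6 | 9 | 18 | 30 |
| $\mathrm S^+$ | 2 | 4 | 8 | 15 | 30 | 57 | 116 | 229 |

**Remark 3.1** The additional identity for $D\ge4$ is a discrete form of the Pfaffian formula of de Bruijn (1955). More generally, in every Clifford algebra on $V$ the image of $\mathfrak g^+$ lies in $\mathbb R+V+[V,V]$. The next section shows that the additional identities, whatever their source, are rare.

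## 4. Counting independent features

### 4.1. The trichotomy

**Theorem 2** *For every scheme $R$ there are $K>0$ and $\theta\in(0,1)$ such that, for all $D\ge2$ and $m\ge1$,*
$$\Big|\frac{\dim\mathfrak g^R_m}{D^m}-\rho_m\Big|\le K\theta^m,\qquad
\rho_m=\begin{cases}\dfrac1m&\text{if }R=\exp,\\[2mm] \dfrac12\Big(1-\dfrac1m\Big)&\text{if }R\text{ is reversible and }R\ne\exp,\\[2mm] 1-\dfrac1m&\text{if }R\text{ is not reversible.}\end{cases}$$

In the last case, the necklace identities therefore account for all but an exponentially small proportion of the linear equations of $\mathfrak g^R_m$. We give two consequences before the proof.

**Corollary 4.1** *Suppose a continuous map into $\mathbb R^n$ is injective on the set of $R$-signatures truncated at level $M$. Then $n\ge\sum_{m=1}^M\dim\mathfrak g^R_m$, and the logarithm attains this bound. For $\mathrm S^+_{(d)}$ the bound is $(1-O(1/M))\sum_{m=1}^MD^m$, with a constant depending only on $d$.*

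**Proof** Combine Proposition 2.3, invariance of domain and Theorem 2. ∎

**Corollary 4.2** *The identities that hold almost surely for the Itô signature of every continuous semimartingale in $V$ are those of the scheme $R(z)=\exp(z-z^2/2)$. The last case of Theorem 2 thus applies to them.*

**Proof** The truncated Itô signature of $X$ solves the Stratonovich equation $dS=S\circ dX-\frac12S\,d\langle X\rangle$, where $\langle X\rangle$ takes values in $\mathrm{Sym}^2$. The vector fields are tangent to $\exp\mathfrak g^R$, so $S$ stays in this group.

Conversely, let $X$ run as a Brownian motion along $v_1,\dots,v_\ell$ in turn, for unit time each. Its Itô signature is $\prod_i\exp(\beta_iv_i-v_i^2/2)$ with independent standard Gaussians $\beta_i$. A polynomial in this tensor that vanishes almost surely also vanishes at $\beta_1=\dots=\beta_\ell=1$. ∎

### 4.2. Adding one power to the free Lie algebra

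For the rest of the paper fix $k\ge2$, and let $\mathfrak g$ be the Lie algebra generated by all $v$ and $v^k$ with $v\in V$. Complexification does not change dimensions, so we now take $V=\mathbb C^D$. Define
$$\pi a=a\quad(k\text{ even}),\qquad\pi a=\tfrac12(a-a^*)\quad(k\text{ odd}).$$
For odd $k$, every $g\in\mathfrak g$ satisfies $g^*=-g$. Hence, for either parity,
$$\pi g=g,\qquad\pi[g,a]=[g,\pi a]\qquad(g\in\mathfrak g,\ a\in A).\tag{2}$$

**Theorem 3** *There are $K>0$ and $\theta\in(0,1)$, depending only on $k$, such that $\mathfrak g\cap\pi C_m$ has codimension at most $K\theta^mD^m$ in $\pi C_m$.*

**Proof of Theorem 2** The case $R=\exp$ is Witt's formula. Otherwise choose $k\ge2$ with $c_k\ne0$, taking $k$ even if $R$ is not reversible. Then $\pi$ fixes $\mathfrak g^R$ pointwise, and Proposition 2.4 gives
$$\mathfrak g\cap\pi C_m\subset\mathfrak g^R_m\subset\mathrm{Sym}^m+\pi C_m.$$
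Moreover,
$$D^{-m}\dim\mathrm{Sym}^m=\frac1{m!}\prod_{i<m}(1+i/D)\le(m+1)2^{-m}.$$
By Theorem 3 it remains to estimate $\dim\pi C_m$.

For even $k$ it is $D^m-\nu_m$. For odd $k$ it is $\frac12(D^m-\nu_m-T)$, where $T$ is the trace of $*$ on $C_m$. Up to sign, $T$ is the number of palindromes minus the number of necklaces fixed by reversal. Both numbers are at most $D^{m/2+1}$, the second because it is the average number of words fixed by the $m$ reflections of a cycle. After division by $D^m$, these error terms are $O(2^{-m/2})$ uniformly in $D$. ∎

Theorem 3 rests on the following proposition, which is proved in Appendix A.

**Proposition 4.3** *There is a nonzero polynomial $\omega$ in two noncommuting variables, without constant term and depending only on $k$, with the following property. For all $x,y\in V$ and $a,b\in\mathfrak g^{(5)}$,*
$$a\,\omega(x,y)\,b\in\mathfrak g^{(4)}\qquad\text{and}\qquad\pi[x,\,a\,\omega(x,y)\,b]\in\mathfrak g.$$

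Let $W$ be the smallest subspace of $A$ that contains every $\omega(x,y)^2$ and satisfies $[V,W]\subset W$. Scaling $x$ and $y$ shows that $W$ is graded.

**Lemma 4.4** *We have $\mathfrak g^{(5)}W\subset\mathfrak g^{(4)}$ and $\pi[V,\mathfrak g^{(4)}W]\subset\mathfrak g$. Consequently $\pi[V,\mathfrak g^{(n)}W^n]\subset\mathfrak g$ for every $n\ge1$.*

**Proof** Write $\omega=\omega(x,y)$. Two applications of Proposition 4.3 give $\mathfrak g^{(5)}\omega^2\subset\mathfrak g^{(4)}$. They also give $\pi[x,a\omega^2]\in\mathfrak g$ for $a\in\mathfrak g^{(4)}$.

Differentiate the last relation with respect to $x$ in a direction $v$, keeping $a$ and $y$ fixed. With $\omega'$ the derivative of $\omega$, we get
$$\pi[v,a\omega^2]+\pi[x,(a\omega')\omega]+\pi[x,a\omega\omega']\in\mathfrak g.$$
Since $a\omega$ and $\omega$ lie in $\mathfrak g^{(4)}$ for every $x$, so do $a\omega'$ and $\omega'$. By Proposition 4.3 the last two terms lie in $\mathfrak g$, and hence so does the first.

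Both properties pass from an element $w$ to $[v,w]$. This follows from $a[v,w]=[v,aw]-[v,a]w$, from $[v,\mathfrak g^{(j)}]\subset\mathfrak g^{(j)}$, and from $\pi[u,[v,aw]]=[u,\pi[v,aw]]$ for $u\in V$. They therefore hold on $W$.

Finally, $\mathfrak g^{(j)}W\subset\mathfrak g^{(\max(j-1,4))}$. So $\mathfrak g^{(n)}W^{n-1}\subset\mathfrak g^{(4)}$, which gives the last assertion. ∎

**Proof of Theorem 3** We show that, for a suitable $n$, the graded space $\mathfrak g^{(n)}W^n$ fills nearly all of $V^{\otimes m}$. Since $wv=vw-[v,w]$, the space $J=AW$ is a two-sided ideal, and $J^n=AW^n$.

*Most tensors lie in $J^n$.* Fix a nonzero bihomogeneous component of $\omega^2$, of total degree $n_0$. Its values and their polarizations lie in $W$. If $D\ge n_0$, full polarization gives one nonzero element for each set of $n_0$ basis vectors. These elements are independent, so $\dim W_{n_0}\ge\binom D{n_0}$. If $2\le D<n_0$, then $\dim W_{n_0}\ge1$. In both cases
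$$\dim W_{n_0}\ge\kappa D^{n_0},\qquad\kappa:=n_0^{-n_0}.$$

Cut $V^{\otimes m}$ into $B=\lfloor m/n_0\rfloor$ blocks of length $n_0$ and a remainder. Decompose each block into $W_{n_0}$ and a complement. Every resulting summand with at least $n$ blocks in $W_{n_0}$ lies in $J^n$. Take $n=\lfloor\kappa B/2\rfloor$; by enlarging $K$ we may assume that $m$ is large enough for $n\ge1$. Chernoff's bound gives
$$D^m-\dim(J^n)_m\le D^m\,\mathbb P\big(\mathrm{Bin}(B,\kappa)<n\big)\le D^m\exp(-\kappa B/8).\tag{3}$$

*Most tensors lie in $\mathfrak g^{(n)}$.* The free Lie algebra on $V$ lies in $\mathfrak g$ and has dimension at most $D^j/j$ at level $j$. By the Poincaré–Birkhoff–Witt theorem, the ordered monomials in a homogeneous basis of it form a basis of $A$. Give a monomial of level $i$ with $p$ factors the weight $(3/2)^pD^{-i}$. The monomials of level at most $m$ have total weight at most
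$$\prod_{j=1}^m\big(1-\tfrac32D^{-j}\big)^{-D^j/j}\le\exp\Big(\sum_{j=1}^m\frac3j\Big)\le21m^3.$$
Here we used $-\log(1-u)\le2u$ for $0\le u\le3/4$. Monomials with at most $n$ factors lie in $\mathfrak g^{(n)}$, so
$$D^i-\dim(\mathfrak g^{(n)})_i\le21m^3(2/3)^nD^i\qquad(0\le i\le m).\tag{4}$$

*Combining the estimates.* Since $J^n=W^n+VJ^n$, there is a graded subspace $Y\subset W^n$ with $J^n=Y\oplus VJ^n$. Iterating this decomposition gives
$$(J^n)_m=\bigoplus_{i=0}^mV^{\otimes i}\otimes Y_{m-i}.$$
By (4), the subspace $\bigoplus_i(\mathfrak g^{(n)})_i\otimes Y_{m-i}$ has codimension at most $21m^3(2/3)^nD^m$ in $(J^n)_m$. Together with (3), this shows that $(\mathfrak g^{(n)}W^n)_m$ has codimension at most
$$\big(\exp(-\kappa B/8)+21m^3(2/3)^n\big)D^m$$
in $V^{\otimes m}$. The factor in parentheses depends only on $k$ and $m$, and decays exponentially in $m$.

The map $v\otimes a\mapsto\pi[v,a]$ sends $V\otimes V^{\otimes m}$ onto $\pi C_{m+1}$. By Lemma 4.4 it sends $V\otimes(\mathfrak g^{(n)}W^n)_m$ into $\mathfrak g$. The theorem follows. ∎

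**Remark 4.5 (Scope)**

(i) The proof gives a value of $\theta$ very close to one, so Theorem 2 is an asymptotic statement. Dependence of the constants on the scheme is unavoidable, since $\mathrm S^+_{(d)}$ equals the signature up to level $d$. We do not obtain an exact list of identities for $D\ge4$ or $d\ge2$.

(ii) The increments are unrestricted, as for the linear static kernel. Lifting through a particular nonlinear kernel restricts them and may create further identities.

(iii) Real sequences also satisfy inequalities, which we do not describe. For example, $\mathrm S^+_1\otimes\mathrm S^+_1-2\,\mathrm{sym}\,\mathrm S^+_2=\sum_iv_i\otimes v_i$ is positive semidefinite.

## Appendix A. Proof of Proposition 4.3

### A.1. Inserting powers of a vector

Fix $x,y\in V$, not necessarily independent. For a polynomial $\phi(t_0,\dots,t_r)$ in commuting variables and $a_1,\dots,a_r\in A$, define $\phi\langle a_1|\cdots|a_r\rangle$ by linearity from
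$$t_0^{n_0}\cdots t_r^{n_r}\langle a_1|\cdots|a_r\rangle=x^{n_0}a_1x^{n_1}\cdots a_rx^{n_r}.$$
Put $\delta a=[x,a]$ and $\varepsilon a=[x^k,a]$. Multiplying $\phi$ by $t_{i-1}-t_i$ amounts to replacing $a_i$ by $\delta a_i$. Multiplying it by $t_{i-1}^k-t_i^k$ amounts to replacing $a_i$ by $\varepsilon a_i$.

Set
$$q(t_0,t_1)=\frac{t_0^k-t_1^k}{t_0-t_1},\qquad\mathfrak b=V+\delta\mathfrak g\subset\mathfrak g.$$
For $v\in V$ the tensor $q\langle v\rangle$ lies in $\mathrm{Sym}^k$. Also $q\langle\delta a\rangle=\delta(q\langle a\rangle)=\varepsilon a$. Therefore
$$q\langle\mathfrak b\rangle\subset\mathfrak g,\qquad\delta\mathfrak b\subset\mathfrak b,\qquad\varepsilon\mathfrak b\subset\mathfrak b.\tag{5}$$

Reversal of words, without signs, preserves $\mathfrak g$ and $\mathfrak b$ and commutes with $\pi$. So each statement below has a *mirror image*.

The first lemma replaces arbitrary elements of $\mathfrak g$ by elements of $\mathfrak b$.

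**Lemma A.1** *Let $\eta=[x,[x^{k-1},y]]$ and $r=5k(k+1)$. Then $\mathfrak g^{(5)}\eta^{5k}$ and $\eta^{5k}\mathfrak g^{(5)}$ lie in $\mathfrak b^{(r)}$.*

**Proof** Put $\mathfrak m=\mathfrak b+[\mathfrak b,\mathfrak g]$. The space $\mathfrak g$ is spanned by elements $v$, $v^k$, $[v,g]$ and $[v^k,g]=\sum_iv^i[v,g]v^{k-1-i}$ with $g\in\mathfrak g$. Hence $\mathfrak g\subset\mathfrak m^{(k)}$.

We claim that $\mathfrak m\eta\subset\mathfrak b^{(k+1)}$. Since $\eta\in\mathfrak b^{(k-1)}$, it suffices to consider $g=[p,g']$ with $p\in\mathfrak b$ and $g'\in\mathfrak g$.

By (5), $[q\langle p\rangle,g']\in\mathfrak g$. By the Leibniz rule, this bracket equals $q\langle g\rangle$ plus terms in which one factor $x$ of $q\langle p\rangle$ is replaced by $\delta g'$. Those terms lie in $\mathfrak b^{(k)}$. Furthermore,
$$q\langle g\rangle-k\,gx^{k-1}=\sum_{i=0}^{k-1}[x^i,g]\,x^{k-1-i}\in\mathfrak b^{(k-1)}.$$
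Thus $gx^{k-1}\in\mathfrak g+\mathfrak b^{(k)}$. The map $a\mapsto\delta[a,y]$ sends this space into $\mathfrak b^{(k+1)}$, and
$$\delta[gx^{k-1},y]=(\delta[g,y])\,x^{k-1}+(\delta g)[x^{k-1},y]+g\eta.$$
The first two terms on the right lie in $\mathfrak b^{(k)}$. This proves the claim.

Since $[\mathfrak m,\mathfrak b]\subset\mathfrak m$, we can commute factors to get $\mathfrak m\,\mathfrak b^{(i)}\subset\mathfrak b^{(i)}\mathfrak m$. Hence $\mathfrak m\,\mathfrak b^{(i)}\eta\subset\mathfrak b^{(i+k+1)}$. Induction gives $\mathfrak m^{(j)}\eta^j\subset\mathfrak b^{(j(k+1))}$, and we take $j=5k$. Reversal fixes $\eta$, so the second inclusion is the mirror image of the first. ∎

### A.2. Separating the two halves of a commutator

Define $\Gamma:\mathbb C^3\to\mathbb C^4$ by
$$\Gamma(t_0,t_1,t_2)=(t_0-t_1,\ t_0^k-t_1^k,\ t_1-t_2,\ t_1^k-t_2^k).$$
Let $\Lambda\subset\mathbb C[t_0,t_1,t_2]$ be the algebra of polynomials $F\circ\Gamma$. It is invariant under exchanging $t_0$ and $t_2$. Its elements act on $\langle a|b\rangle$ by applying polynomials in $\delta$ and $\varepsilon$ to $a$ and $b$.

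**Lemma A.2** *There is a nonzero $\Delta\in\Lambda$, symmetric in $t_0,t_2$ and depending only on $k$, such that*
$$\pi\big(\psi\,\Delta^N\langle y|y\rangle\big)\in\mathfrak g\qquad\text{for all }\psi\in\mathbb C[t_0,t_1,t_2]\text{ and }N>\deg\psi.$$

**Proof** Suppose $\Gamma(u)=\lambda\Gamma(t)$ with $\lambda=\pm1$. Then $u_i=c+\lambda t_i$ for some $c$, and the polynomial
$$P_c(z)=(c+\lambda z)^k-\lambda z^k$$
takes the same value at $t_0,t_1,t_2$.

Fix $t_0\ne t_1$. The equation $P_c(t_0)=P_c(t_1)$ has degree exactly $k-1$ in $c$, so it has finitely many solutions. Each solution allows only finitely many $t_2$, unless $P_c$ is constant. That happens only if $c=0$ and $\lambda^k=\lambda$. Hence, for a Zariski dense set of $t$:

1. $\Gamma(u)=\Gamma(t)$ implies $u=t$;
2. if $k$ is even, $\Gamma(u)=-\Gamma(t)$ has no solution.

Let $Z$ be the closure of the image of $\Gamma$. By Point 1, $\Gamma$ is birational onto $Z$. So there is a nonzero $\Delta_0\in\Lambda$ with $\Delta_0t_i\in\Lambda$ for $i=0,1,2$.

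If $k$ is even, the irreducible varieties $Z$ and $-Z$ are different. Otherwise $-\Gamma(t)$ would lie in the image of $\Gamma$ for generic $t$, contrary to Point 2. They have the same dimension, so we can choose a polynomial $F_0$ that vanishes on $-Z$ but not on $Z$. If $k$ is odd, put $F_0=1$.

Let $F$ be any multiple of $F_0$. Expanding $F$ into monomials gives $(F\circ\Gamma)\langle y|y\rangle=\sum_ia_ib_i$ with $a_i,b_i\in\mathfrak g$. For even $k$,
$$\sum_ib_ia_i=F\big(-\Gamma(t_2,t_1,t_0)\big)\langle y|y\rangle=0,$$
so $\sum_ia_ib_i=\sum_i[a_i,b_i]\in\mathfrak g$. For odd $k$ we have $\pi(a_ib_i)=\frac12[a_i,b_i]\in\mathfrak g$.

Let $\Delta$ be the product of $\Delta_0\cdot(F_0\circ\Gamma)$ with its image under the exchange of $t_0$ and $t_2$. For $N>\deg\psi$, the polynomial $\psi\Delta^N$ lies in $(F_0\circ\Gamma)\Lambda$, which proves the lemma. ∎

We next attach further factors on the left. Define
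$$\Psi(\alpha,\beta,z)=q(\alpha,\beta)-q(z,\,z-\alpha+\beta).$$
As a polynomial in $z$, it has degree $k-1$ and leading coefficient $-k$, for all $\alpha$ and $\beta$.

**Lemma A.3** *Let $j\ge0$, $p_1,\dots,p_j\in\mathfrak b$, $\psi\in\mathbb C[t_0,\dots,t_{j+2}]$ and $N>\deg\psi+j(k-1)$. Then*
$$w=\psi\cdot\Delta(t_j,t_{j+1},t_{j+2})^N\prod_{i=1}^j\Psi(t_{i-1},t_i,t_{j+2})\ \langle p_1|\cdots|p_j|y|y\rangle$$
*satisfies $\pi w\in\mathfrak g$.*

**Proof** Write $q(z,z-\xi)=\sum_{i=0}^{k-1}\gamma_i\xi^iz^{k-1-i}$. Then $q\langle p\rangle=\sum_i\gamma_ix^{k-1-i}\delta^ip$. For $p,a\in A$ it follows that
$$\Psi(t_0,t_1,t_2)\langle p|a\rangle=[q\langle p\rangle,a]-\sum_{i=0}^{k-1}\gamma_i\,[\delta^ip,\ ax^{k-1-i}],\tag{6}$$
because the terms on the right that begin with $a$ cancel.

We use induction on $j$. The case $j=0$ is Lemma A.2. For $j\ge1$, expand $\psi$ in powers of $t_0-t_1$, with coefficients in the remaining variables. By (5) we can absorb these powers into $p_1$, so we may assume that $\psi$ does not involve $t_0$.

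Then $w=\Psi(t_0,t_1,t_2)\langle p_1|a\rangle$, where $a$ is obtained from $w$ by deleting $p_1$ and the first factor $\Psi$. The induction hypothesis gives $\pi(ax^i)\in\mathfrak g$ for $0\le i\le k-1$. Apply $\pi$ to (6) and use (2) and (5). ∎

### A.3. Cutting a product in two

**Definition A.4** *Call $w\in A$ stable if $\pi(x^iwx^j)\in\mathfrak g$ for $0\le i,j\le2$. Put $\sigma w=xw+wx$. Let $\mathcal U$ be the span of the products $(\sigma w)(\sigma w')$ with $w,w'$ stable.*

**Lemma A.5** *We have $\mathcal U\subset\mathfrak g^{(4)}$ and $\pi[x,\mathcal U]\subset\mathfrak g$.*

**Proof** Let $w,w'$ be stable. For even $k$ we have $\sigma w\in\mathfrak g$. For odd $k$, the relation $(\sigma w)^*=-\sigma(w^*)$ gives $\sigma w=\pi(\sigma w)+\sigma(\pi w)\in\mathfrak g^{(2)}$. This proves the first inclusion.

On $A\otimes A$, let $\alpha,\beta$ denote left and right multiplication by $x$ in the first factor. Let $\alpha',\beta'$ denote the same operations in the second factor. Expand
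$$(\alpha-\beta')(\beta+\beta')(\alpha+\alpha')\,(w\otimes w')=\sum_iw_i\otimes w_i'.$$
By stability, $\pi w_i$ and $\pi w_i'$ lie in $\mathfrak g$. Forming the products $w_iw'_i$ identifies $\beta$ with $\alpha'$, so
$$\sum_iw_iw_i'=[x,(\sigma w)(\sigma w')].$$
Forming $w_i'w_i$ identifies $\alpha$ with $\beta'$. Forming $w_i(w_i')^*$ identifies $\beta$ with $-\beta'$. Forming $(w_i')^*w_i$ identifies $\alpha$ with $-\alpha'$. Each of these three sums therefore vanishes.

For even $k$ we conclude that $\sum_iw_iw_i'=\sum_i[w_i,w_i']\in\mathfrak g$. For odd $k$, using (2),
$$\pi\sum_iw_iw_i'=\pi\sum_i[w_i,\,w_i'-(w_i')^*]=2\sum_i[\pi w_i,\pi w_i']\in\mathfrak g.\qquad∎$$

Lemma A.3 requires powers of $x$ between the factors $p_i$. The next lemma removes this requirement by interpolating over several places at which to cut the product.

**Lemma A.6** *For every $r$ there is a nonzero noncommutative polynomial $f$, depending only on $r$ and $k$, such that $\mathfrak b^{(r)}f(x,y)\,\mathfrak b^{(r)}\subset\mathcal U$.*

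**Proof** Put $n=2r(k-1)+3$. We use $2n+2$ copies of $y$, with variables $s_0,\dots,s_{2n+2}$ around and between them. The possible cuts are at $z_a=s_{2a}$ for $1\le a\le n$. Define
$$M_a=\prod_{b=1}^{2a-2}\Psi(s_{b-1},s_b,z_a)\prod_{b=2a+3}^{2n+2}\Psi(s_b,s_{b-1},z_a),\qquad\mu=\prod_{1\le a<b\le n}(z_a-z_b)\prod_{a=1}^nM_a.$$
In each factor $\Psi$ the third variable differs from the first two, so $\mu\ne0$. Put $\Delta_{[b]}=\Delta(s_{2b},s_{2b+1},s_{2b+2})$ and
$$f=\mu\prod_{b=0}^n\Delta_{[b]}^N\ \langle y|\cdots|y\rangle,$$
with $N$ to be chosen. For formal letters $x,y$, distinct monomials in the $s_b$ give distinct words. So $f$ is a nonzero polynomial.

Consider $p_1\cdots p_i\,f\,p_1'\cdots p_j'$, where $i,j\le r$ and all $p_b,p'_b$ lie in $\mathfrak b$. Attach variables $t_0,\dots,t_i$ to the left factors and $t_0',\dots,t_j'$ to the right factors, with $t_i=s_0$ and $t_0'=s_{2n+2}$. The polynomial
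$$G(z)=z^{(2r-i-j)(k-1)}(t_0+z)(z+t_j')\prod_{b=1}^i\Psi(t_{b-1},t_b,z)\prod_{b=1}^j\Psi(t_b',t_{b-1}',z)$$
has degree $n-1$ in $z$ and leading coefficient $(-k)^{i+j}$. Lagrange interpolation gives
$$\sum_{a=1}^n\frac{G(z_a)}{\prod_{b\ne a}(z_a-z_b)}=(-k)^{i+j}.$$
Hence $\mu=\sum_a\psi_aG(z_a)M_a$ for polynomials $\psi_a$ that do not depend on $N$. Our product is therefore the sum over $a$ of
$$\psi_a\,G(z_a)\,M_a\prod_{b=0}^n\Delta_{[b]}^N\ \langle p_1|\cdots|p_i|y|\cdots|y|p_1'|\cdots|p_j'\rangle.\tag{7}$$

Fix $a$. For $b\notin\{a-1,a\}$, the factor $\Delta_{[b]}^N$ acts by polynomials in $\delta$ and $\varepsilon$ on its two copies of $y$. By (5) we can remove this factor, at the cost of taking a linear combination and replacing those copies by elements of $\mathfrak b$.

Now expand $\psi_az_a^{(2r-i-j)(k-1)}$ into monomials and cut each term at the position of $z_a$. This expresses (7) as a linear combination of products $(\sigma w)(\sigma w')$. The two operators $\sigma$ come from the factors $t_0+z_a$ and $z_a+t_j'$. The element $w$ has the form in Lemma A.3, with the factor $\Delta_{[a-1]}^N$ and the required factors $\Psi$ supplied by $G(z_a)M_a$. The element $w'$ has the mirror form, with the factor $\Delta_{[a]}^N$.

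The elements $x^cwx^{c'}$ and $x^cw'x^{c'}$ with $0\le c,c'\le2$ have the same forms. In all of them, the number of entries and the degree of the polynomial $\psi$ of Lemma A.3 are bounded in terms of $r$ and $k$, independently of $N$. For $N$ large in terms of $r$ and $k$, that lemma and its mirror image show that all the $w$ and $w'$ are stable. ∎

**Proof of Proposition 4.3** Take $r=5k(k+1)$ and the corresponding $f$ from Lemma A.6. Put
$$\omega=\eta^{5k}f\,\eta^{5k}.$$
This polynomial has no constant term, and it is nonzero because the free algebra has no zero divisors. By Lemmas A.1 and A.6,
$$\mathfrak g^{(5)}\,\omega\,\mathfrak g^{(5)}\subset\mathfrak b^{(r)}f\,\mathfrak b^{(r)}\subset\mathcal U.$$
Lemma A.5 gives both assertions. ∎

## References

Adel Alahmadi, Hamed Alsulami, S. K. Jain, and Efim Zelmanov. Finite generation of Lie algebras associated with associative algebras. *Journal of Algebra*, 426:69–78, 2015.

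Carlos Améndola, Peter Friz, and Bernd Sturmfels. Varieties of signature tensors. *Forum of Mathematics, Sigma*, 7:e10, 2019.

Carlo Bellingeri and Raul Penaguiao. Discrete signature varieties. arXiv:2303.13377, 2023.

Kuo-Tsai Chen. Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula. *Annals of Mathematics*, 65:163–178, 1957.

Nicolaas G. de Bruijn. On some multiple integrals involving determinants. *Journal of the Indian Mathematical Society*, 19:133–151, 1955.

Joscha Diehl, Kurusch Ebrahimi-Fard, and Nikolas Tapia. Time-warping invariants of multidimensional time series. *Acta Applicandae Mathematicae*, 170:265–290, 2020.

Joscha Diehl, Rosa Preiß, and Jeremy Reizenstein. Conjugation, loop and closure invariants of the iterated-integrals signature. arXiv:2412.19670, 2024.

Boris Feigin and Boris Shoikhet. On $[A,A]/[A,[A,A]]$ and on a $W_n$-action on the consecutive commutators of free associative algebra. *Mathematical Research Letters*, 14:781–795, 2007. arXiv:math/0610410.

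Peter Friz and Nicolas Victoir. *Multidimensional Stochastic Processes as Rough Paths*. Cambridge University Press, 2010.

Jessica G. Gaines. The algebra of iterated stochastic integrals. *Stochastics and Stochastics Reports*, 49:169–179, 1994.

Israel N. Herstein. *Topics in Ring Theory*. University of Chicago Press, 1969.

Franz J. Király and Harald Oberhauser. Kernels for sequentially ordered data. *Journal of Machine Learning Research*, 20:1–45, 2019.

Rimhak Ree. Lie elements and an algebra associated with shuffles. *Annals of Mathematics*, 68:210–220, 1958.

Christophe Reutenauer. *Free Lie Algebras*. Oxford University Press, 1993.
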